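# A SHORT PROOF OF TAN'S BOUNDS FOR TWO-STOCK UNIVERSAL PORTFOLIOS WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a two-stock market in which the side information identifies the better stock each day, Tan (2004) obtained a product bound and a polynomial bound for the ratio of the optimal wealth to the wealth of the beta-weighted $(\alpha_1,\alpha_2)$ universal portfolio. We give a short proof of both bounds, with the same constants, for all $\alpha_1,\alpha_2>0$. The polynomial bound comes from one application of the mean value theorem inside the beta integral. The proof requires no convexity property of the gamma function and no division into cases according to the parameters.

AMS 2020 Subject Classification: 91G10, 33B15.

Key words and phrases: Universal portfolio, side information, beta integral, mean value theorem.

## 1. Introduction and preliminaries

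Cover and Ordentlich (1996) constructed universal portfolios that use side information and bounded their performance for the Dirichlet weights $(1,\dots,1)$ and $(1/2,\dots,1/2)$. Tan (2004, Theorem 1) treated all beta weights for two stocks, assuming that the side information identifies the better stock. That proof reduces the problem to two ratios of gamma functions and estimates them in three stages. It first quotes the inequality $\Gamma(x+s)\le x^s\Gamma(x)$ for $x>0$, $0\le s\le1$, which rests on the logarithmic convexity of $\Gamma$ and appears in Wendel (1948). It then reaches $s>1$ by splitting off an integer from $s$. Finally, it combines the estimates separately in four regions of the $(\alpha_1,\alpha_2)$-quadrant.

We keep Tan's reduction, in a shorter form, and replace all three stages by one pointwise comparison of a beta integrand with a gamma integrand. The exponential form of the beta integral used for this is classical in the study of gamma ratios; see Tricomi and Erdélyi (1951). The closest earlier argument known to us is that of Watson (1959), reproduced in Qi (2009, Section 5). Watson bounded $\Gamma(x+1)/\Gamma(x+1/2)$ by elementary estimates of $1-e^{-t}$ under the integral sign. Our contribution is the observation that an estimate of this kind gives exactly Tan's bounds for all parameters at once. The only facts about $\Gamma$ that we use are its defining integral, the relation $\Gamma(x+1)=x\Gamma(x)$, and Euler's formula

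$$\int_0^1u^{r-1}(1-u)^{s-1}\,du=\frac{\Gamma(r)\Gamma(s)}{\Gamma(r+s)},\qquad r,s>0.\tag{1}$$

On day $j$ the market has a nonzero *price-relative vector* $\mathbf x_j=(x_{j1},x_{j2})\in[0,\infty)^2$, and before trading the investor sees a *state* $y_j\in\{1,2\}$. Write $\mathbf x^n=(\mathbf x_1,\dots,\mathbf x_n)$ and $y^n=(y_1,\dots,y_n)$. A *portfolio* is a point $\mathbf b$ of $B=\{(b_1,b_2):b_1,b_2\ge0,\ b_1+b_2=1\}$. Holding it on day $j$ multiplies the investor's wealth by $\mathbf b\cdot\mathbf x_j$. Fix $\alpha_1,\alpha_2>0$ and give $B$ the probability measure

$$d\mu(\mathbf b)=C\,b_1^{\alpha_1-1}b_2^{\alpha_2-1}\,db_1,\qquad C=\frac{\Gamma(\alpha_1+\alpha_2)}{\Gamma(\alpha_1)\Gamma(\alpha_2)}.$$

With empty products equal to 1, define the positive numbers

$$W_j(i)=\int_B\ \prod_{k\le j:\,y_k=i}(\mathbf b\cdot\mathbf x_k)\,d\mu(\mathbf b),\qquad j\ge0,\quad i=1,2.$$

The *beta-weighted universal portfolio with side information* and its *wealth*, starting from one unit, are

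$$\hat{\mathbf b}_j=\frac1{W_{j-1}(y_j)}\int_B\mathbf b\prod_{k<j:\,y_k=y_j}(\mathbf b\cdot\mathbf x_k)\,d\mu(\mathbf b),\qquad \hat S_n=\prod_{j=1}^n\hat{\mathbf b}_j\cdot\mathbf x_j.$$

Since $\hat{\mathbf b}_j\cdot\mathbf x_j=W_j(y_j)/W_{j-1}(y_j)$ and $W_j(i)=W_{j-1}(i)$ for $i\ne y_j$, the product telescopes. This gives the identity of Cover and Ordentlich,

$$\hat S_n=W_n(1)\,W_n(2).\tag{2}$$

As in Tan (2004, equation (6)), the benchmark holds only stock $y_j$ on day $j$, so its wealth is

$$S_n^*=\prod_{j=1}^n x_{j,y_j}.$$

When each $y_j$ identifies a best stock of day $j$, this is the *optimal wealth* $\prod_{j=1}^n\max(x_{j1},x_{j2})$.

Finally, put

$$c=\max(\alpha_1,\ \alpha_2,\ \alpha_1+\alpha_2-1).$$

Thus $c=\max(\alpha_1,\alpha_2)$ if $\alpha_1\le1$ or $\alpha_2\le1$, and $c=\alpha_1+\alpha_2-1$ otherwise. These are precisely the constants added to $n$ in the two cases of Tan's polynomial bound.

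## 2. Bounds for the wealth ratio

We begin with the moments $m_i(\ell)=\int_B b_i^{\ell}\,d\mu(\mathbf b)$.

**Lemma 1.** *Let $\ell\ge0$ be an integer, let $i\in\{1,2\}$, and let $\beta=\alpha_{3-i}$. Then*

$$\frac1{m_i(\ell)}=\prod_{N=0}^{\ell-1}\frac{\alpha_1+\alpha_2+N}{\alpha_i+N}\ \le\ \frac{\Gamma(\alpha_i)}{\Gamma(\alpha_1+\alpha_2)}\,(\ell+c)^{\beta}.$$

*Proof.* In the variable $u=b_i$,

$$m_i(\ell)=C\int_0^1u^{\ell+\alpha_i-1}(1-u)^{\beta-1}\,du,$$

so the equality follows from (1) and $\Gamma(x+1)=x\Gamma(x)$.

For the inequality, substitute $u=e^{-t}$. By the mean value theorem, $1-e^{-t}=te^{-\theta t}$ for some $\theta=\theta(t)\in(0,1)$. Hence

$$m_i(\ell)=C\int_0^\infty t^{\beta-1}e^{-[\ell+\alpha_i+\theta(t)(\beta-1)]\,t}\,dt.\tag{3}$$

The number $\alpha_i+\theta(t)(\beta-1)$ lies between $\alpha_i$ and $\alpha_1+\alpha_2-1$, so it is at most $c$. Therefore

$$m_i(\ell)\ \ge\ C\int_0^\infty t^{\beta-1}e^{-(\ell+c)t}\,dt=\frac{C\,\Gamma(\beta)}{(\ell+c)^{\beta}}=\frac{\Gamma(\alpha_1+\alpha_2)}{\Gamma(\alpha_i)\,(\ell+c)^{\beta}}.\qquad\square$$

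**Theorem 1.** *Let $\alpha_1,\alpha_2>0$ and $n\ge1$. Let $\mathbf x^n$ be a sequence of two-stock price-relative vectors and let $y^n\in\{1,2\}^n$. Let $\ell_1$ be the number of days with $x_{j1}\ge x_{j2}$, and let $\ell_2=n-\ell_1$. Then*

(i)
$$\frac{S_n^*}{\hat S_n}\le\prod_{i=1}^2\prod_{N=0}^{\ell_i-1}\frac{\alpha_1+\alpha_2+N}{\alpha_i+N},\tag{4}$$

(ii)
$$\frac{S_n^*}{\hat S_n}\le\frac{\Gamma(\alpha_1)\Gamma(\alpha_2)}{\Gamma(\alpha_1+\alpha_2)^2}\,(n+c)^{\alpha_1+\alpha_2}.\tag{5}$$

*In particular, both bounds hold when $S_n^*=\prod_{j=1}^n\max(x_{j1},x_{j2})$, which gives Tan's theorem.*

*Proof.* We always have $\mathbf b\cdot\mathbf x_j\ge b_ix_{ji}$. We even have $\mathbf b\cdot\mathbf x_j\ge x_{ji}$ unless stock $i$ does strictly better than the other stock on day $j$, and this happens on at most $\ell_i$ days. Since $0\le b_i\le1$,

$$\prod_{j\le n:\,y_j=i}(\mathbf b\cdot\mathbf x_j)\ \ge\ b_i^{\ell_i}\prod_{j\le n:\,y_j=i}x_{ji}.\tag{6}$$

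Integrate against $\mu$ and multiply over $i=1,2$. By (2),

$$\hat S_n\ \ge\ m_1(\ell_1)\,m_2(\ell_2)\,S_n^*.$$

The equality in Lemma 1 now gives (4). The inequality in Lemma 1, together with $\ell_i\le n$, gives (5). $\square$

**Note.** Tan's statement also assumes that the $\mathbf x_j$ come from a finite list of vectors, one of which has a coordinate greater than 1. Neither assumption is used above, and Tan already observes that the second is unnecessary. Days with $x_{j1}=x_{j2}$ may be assigned to either state.

The proof of the theorem is complete. We add two remarks on the right side of (4), which we denote by $P_n$. Write $K=\Gamma(\alpha_1)\Gamma(\alpha_2)/\Gamma(\alpha_1+\alpha_2)^2$.

**Remark 1.** Let $d=\min(\alpha_1,\alpha_2,\alpha_1+\alpha_2-1)$. If $\ell_1,\ell_2\ge1$, then

$$K(\ell_1+d)^{\alpha_2}(\ell_2+d)^{\alpha_1}\ \le\ P_n\ \le\ K(\ell_1+c)^{\alpha_2}(\ell_2+c)^{\alpha_1}.\tag{7}$$

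The upper bound also holds when $\ell_1$ or $\ell_2$ is zero.

**Remark 2.** If $\ell_1/n\to p$ as $n\to\infty$, then

$$\lim_{n\to\infty}n^{-(\alpha_1+\alpha_2)}P_n=K\,p^{\alpha_2}(1-p)^{\alpha_1}.\tag{8}$$

In a stationary ergodic market, the ergodic theorem shows that the hypothesis holds almost surely with $p=\Pr(x_{11}\ge x_{12})$. Thus the lower and upper limits estimated in Tan (2004, Remark 2) coincide.

*Proof.* (i) The upper bound in (7) is Lemma 1. For the lower bound, use $\alpha_i+\theta(t)(\beta-1)\ge d$ in (3). Since $d>-1$ and $\ell_i\ge1$, we have $\ell_i+d>0$, and hence $m_i(\ell_i)\le C\,\Gamma(\beta)(\ell_i+d)^{-\beta}$. Take reciprocals and multiply over $i$.

(ii) Divide (7) by $n^{\alpha_1+\alpha_2}$. If $0<p<1$, both bounds apply for large $n$ and tend to the right side of (8). If $p\in\{0,1\}$, the upper bound tends to 0, which suffices. $\square$

**Further Comments.** (i) The bound (4) is attained. If $\mathbf x_j=(1,0)$ whenever $y_j=1$ and $\mathbf x_j=(0,1)$ whenever $y_j=2$, then (6) is an equality.

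(ii) We claim no novelty for Lemma 1, (7) or (8) as facts about the gamma function. Sharper inequalities and the classical asymptotic formula for gamma ratios are surveyed in Qi (2009). None of those results is needed here, because every gamma-ratio estimate above is read directly from (3).

## References

1. T. M. Cover and E. Ordentlich, *Universal portfolios with side information*, IEEE Trans. Inform. Theory, **42**(2) (1996), 348–363.

2. F. Qi, *Bounds for the ratio of two gamma functions—From Wendel's limit to Elezović–Giordano–Pečarić's theorem*, arXiv:0902.2514 (2009).

3. C. P. Tan, *Two-stock universal portfolios with side information*, Bull. Inst. Math. Acad. Sinica, **32**(3) (2004).

4. F. G. Tricomi and A. Erdélyi, *The asymptotic expansion of a ratio of gamma functions*, Pacific J. Math., **1** (1951), 133–142.

5. G. N. Watson, *A note on gamma functions*, Edinburgh Math. Notes, **42** (1959), 7–9.

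6. J. G. Wendel, *Note on the gamma function*, Amer. Math. Monthly, **55** (1948), 563–564.
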